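# Generalized Proof Complexity of $\mathcal{ALC}$ Subsumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a finite set of Boolean operators and a set of quantifiers. We ask whether the TBox subsumptions of the resulting fragment of $\mathcal{ALC}$ can be derived by finitely many sound rules without leaving the fragment, and how much larger such derivations are than unrestricted ones. Size counts shared subconcepts once. We answer both questions for all clones in Post's lattice and all four sets of quantifiers. Three cases occur: the overhead is polynomial, it is exponential, or no set of sound rules with boundedly many premises is complete. No complexity-theoretic assumption is used.

## 1 Introduction

Meier [16] studied the complexity of subsumption with respect to TBoxes in the fragments of $\mathcal{ALC}$ given by a Boolean clone and a set of quantifiers; see [6] for a survey of such classifications. A user who writes an ontology in a fragment may also want a subsumption to be *explained* in that fragment, by a sequence of small steps between inclusions. We investigate when this is possible and what it costs.

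Calculi are known for particular fragments, such as $\mathcal{EL}$ [2, 11] and positive modal logic [10]. Rautenberg [19] proved that every two-valued propositional consequence relation is finitely based. His lines are formulas, and we will see that the analogous statement for inclusions is false. Non-existence of calculi has been shown for database dependencies [8] and for individual relational syllogistic logics [18, 15]. Kruckman and Moss [15] point out that a general explanation of when syllogistic calculi exist is missing. Concerning size, Atserias, Galesi and Pudlák [1] removed negation from propositional proofs at a polynomial cost in the number of lines, and Jeřábek [14] removed connectives from intuitionistic proofs. We know of no earlier classification for the fragments of $\mathcal{ALC}$, and of no modal version of the simulation in [1].

**Main results.** Table 1 gives the classification.

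- *Poly:* finitely many rules with at most two premises are complete, and derivations are at most polynomially larger than in full $\mathcal{ALC}$.
- *Exp:* such rules exist, but every finite calculus needs exponential size on some two-role instances that have polynomial-size $\mathcal{ALC}$ derivations. This case contains $\mathcal{FL}_0$.
- *None:* no set of sound rules with boundedly many premises is complete. This remains true with one role, with infinitely many rules, and with sequents of any fixed width as lines.

| Clone $[B]$ | no quantifier | $\forall$ | $\exists$ | both |
|---|---|---|---|---|
| contains $\mathsf S_{00}$, $\mathsf S_{10}$ or $\mathsf D_2$ | poly | poly | poly | poly |
| between $\mathsf E_2$ and $\mathsf E$ (conjunctive) | poly | exp | poly | none |
| between $\mathsf V_2$ and $\mathsf V$ (disjunctive) | poly | poly | exp | none |
| between $\mathsf I_2$ and $\mathsf I$ (projections, constants) | poly | poly | poly | none |
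| between $\mathsf N_2$ and $\mathsf N$ (negation) | poly | none | none | none |
| between $\mathsf L_2$ and $\mathsf L$ (affine) | none | none | none | none |

*Table 1: The cost of staying inside a fragment.*

In particular, under our size measure, negation-free modal logic polynomially simulates the modal logic $\mathbf K$ on negation-free statements, also in the presence of global assumptions.

## 2 Preliminaries

**Post's Lattice.** Throughout, $B$ is a finite set of Boolean functions and $[B]$ is the clone it generates. We regard $\top,\bot$ as unary constant functions and omit their argument. We use
$$\mathsf S_{00}=[x\lor(y\land z)],\quad \mathsf S_{10}=[x\land(y\lor z)],\quad \mathsf D_2=[\mathrm{maj}],$$
$$\mathsf E_2=[\land],\quad \mathsf V_2=[\lor],\quad \mathsf I_2=[\emptyset],\quad \mathsf N_2=[\neg],\quad \mathsf L_2=[x\oplus y\oplus z].$$
Adding both constants to the last five clones gives $\mathsf E,\mathsf V,\mathsf I,\mathsf N,\mathsf L$. By [17], every clone belongs to exactly one row of Table 1. We call $B$ *rich* if $[B]$ belongs to the first row.

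**Description Logic.** For $\mathcal Q\subseteq\{\exists,\forall\}$, the $B$-$\mathcal Q$-concepts are built from concept names with the operators in $B$ and the quantifiers in $\mathcal Q$. Operators are evaluated pointwise. The concept $\exists R.C$ holds at a point if some $R$-successor satisfies $C$, and $\forall R.C$ holds if all of them do. An inclusion $C\sqsubseteq D$ *fails* at the points that satisfy $C$ but not $D$. It holds in an interpretation if it fails nowhere, and entailment refers to this notion.

An *instance* is a triple $J=(\mathcal T,C,D)$, where the TBox $\mathcal T$ is a finite set of inclusions that entails $C\sqsubseteq D$. We write $\Sigma$ for its set of subconcepts and put $|J|=|\mathcal T|+|\Sigma|$.

**Calculi.** A *rule* consists of finitely many inclusions, its premises, and an inclusion that they entail. It is applied by substituting concepts for names and roles for roles. A *derivation* of $J$ is a sequence of inclusions ending in $C\sqsubseteq D$, each of which is in $\mathcal T$ or follows from earlier ones by a rule. Its *size* is $|J|$ plus the number of lines plus the number of distinct subconcepts.

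A *calculus* for $(B,\mathcal Q)$ is a finite set of $B$-$\mathcal Q$-rules that derives every $B$-$\mathcal Q$-instance using only $B$-$\mathcal Q$-concepts. It is *binary* if no rule has more than two premises. Fewer premises never suffice, as transitivity shows.

Our yardstick is the usual Hilbert system $\mathsf{Hil}$ for multimodal $\mathbf K$ with global assumptions, which is sound and complete (see [7]). Its language has the operators of $B$, two new symbols $\sim,\to$ for negation and implication, and $\forall R$. The concept $\exists R.c$ abbreviates ${\sim}\forall R.{\sim}c$. The axioms are

- a finite complete set of propositional schemes,
- the scheme $\forall R.(\psi\to\chi)\to(\forall R.\psi\to\forall R.\chi)$, and
- $c\to d$ for each $c\sqsubseteq d$ in $\mathcal T$.

The rules are modus ponens and necessitation, which infers $\forall R.\psi$ from $\psi$. Let $h(J)$ be the least size of a $\mathsf{Hil}$-derivation of $C\to D$. Every finite set of $\mathcal{ALC}$ rules is simulated by $\mathsf{Hil}$ with linear overhead, because each rule has a fixed derivation. A calculus is *polynomial* if it derives every instance $J$ in size $h(J)^{O(1)}$.

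**Sequents.** A sequent $\Gamma\Rightarrow\Delta$ consists of two lists of concepts, and its *width* is their total length. It fails at the points where all of $\Gamma$ and none of $\Delta$ hold. We identify $c\sqsubseteq d$ with $c\Rightarrow d$.

A *$(k,w)$-derivation* of $J$ is a sequence of sequents of width at most $w$ over $B$-$\{\exists,\forall\}$-concepts that ends in $C\Rightarrow D$. Each line must be in $\mathcal T$ or be entailed by at most $k$ earlier lines. A fragment is *unbounded* if, for all $k$ and $w$, one of its instances with at most one role has no $(k,w)$-derivation. An unbounded fragment has no calculus.

We use that resolution with weakening derives every non-tautological clause implied by a set of clauses. We also need the following bound.

**Theorem 1** ([3]). *For all large $n$ there is an unsatisfiable 3-CNF with $n$ variables and $O(n)$ clauses such that each of its resolution refutations contains a clause with $\Omega(n)$ literals.*

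## 3 Interreducibilities

The first two lemmata are proof-theoretic counterparts of base independence and duality in [16].

**Lemma 2.** *Let $[B_1]\subseteq[B_2]$, and let $\tau$ replace each operator of $B_1$ by a fixed equivalent $B_2$-term. Let $K_2$ be a calculus for $(B_2,\mathcal Q)$.*

1. *A derivation of $J$ of size $s$ in any fixed calculus for $(B_1,\mathcal Q)$ yields a $K_2$-derivation of $\tau J$ of size $O(s)$.*
2. *If $[B_1]=[B_2]$ and $K_2$ is binary, then $(B_1,\mathcal Q)$ has a binary calculus. It derives $J$ in size $O(|J|+s)$ whenever $K_2$ derives $\tau J$ in size $s$.*

*Proof.* 1. Fix a $K_2$-derivation of the translation of each rule, and substitute into it.

2\. Let $\sigma$ be a translation in the other direction. Take the $\sigma$-images of the rules of $K_2$, reflexivity, transitivity, and both inclusions between $f(\bar x)$ and $\sigma\tau f(\bar x)$ for $f\in B_1$. Add the rules that, from $x\sqsubseteq y$ and $y\sqsubseteq x$, exchange $x$ and $y$ in one argument of an operator or quantifier. These rules derive $c\equiv\sigma\tau c$ for all $c\in\Sigma$ in $O(|J|)$ steps. Combine this with the $\sigma$-image of the given derivation. ∎

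In particular, if one calculus for a fragment is polynomial, then all are.

**Lemma 3.** *Let $c^d$ arise from $c$ by dualizing all operators and quantifiers. The map from $\Gamma\Rightarrow\Delta$ to $\Delta^d\Rightarrow\Gamma^d$ preserves entailment, widths, numbers of premises and sizes. Moreover $h(J^d)=O(h(J))$.*

*Proof.* After all names are complemented, $c^d$ defines the complement of the set that $c$ defined before. For the last claim, substitute ${\sim}A$ for every name $A$ in a $\mathsf{Hil}$-derivation and express each operator by its dual and $\sim$. The image of each $c\in\Sigma$ is proved equivalent to ${\sim}c^d$ by induction, in $O(|J|)$ steps altogether. ∎

For the rest of this section $B$ is rich. We translate $\mathsf{Hil}$ into the fragment by way of a sequent system $\mathsf{Seq}_w$, whose lines are $B$-$\mathcal Q$-sequents of width at most $w$. Its axioms are $c\Rightarrow c$, the members of $\mathcal T$, and the *table sequents*. For $f\in B$ and a tuple $\varepsilon$ of bits, the table sequent has $c_i$ on the left if $\varepsilon_i=1$ and on the right otherwise. It has $f(\bar c)$ on the right if $f(\varepsilon)=1$ and on the left otherwise. The rules are the structural rules, cut, and
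$$\frac{a,\Gamma\Rightarrow\Delta}{\exists R.a,\ \forall R.\Gamma\Rightarrow\exists R.\Delta}\ (\exists)\qquad\qquad \frac{\Gamma\Rightarrow\Delta,b}{\forall R.\Gamma\Rightarrow\exists R.\Delta,\ \forall R.b}\ (\forall),$$
whenever the conclusion uses only quantifiers from $\mathcal Q$.

Richness provides $B$-terms for one row of the following table.

| | $x\sqcap_b y$ | $x\sqcup_a y$ | code of $a,x\Rightarrow b,y$ |
|---|---|---|---|
| $\mathsf S_{10}$ | $x\land y$ | $a\land(x\lor y)$ | $a\land x\sqsubseteq a\land(b\lor y)$ |
| $\mathsf S_{00}$ | $b\lor(x\land y)$ | $x\lor y$ | $b\lor(a\land x)\sqsubseteq b\lor y$ |
| $\mathsf D_2$ | $\mathrm{maj}(b,x,y)$ | $\mathrm{maj}(a,x,y)$ | $\mathrm{maj}(a,b,x)\sqsubseteq\mathrm{maj}(b,y,\mathrm{maj}(a,b,x))$ |

In each row, $\sqcap_b$ is conjunction where $b$ is false, and $\sqcup_a$ is disjunction where $a$ is true. The code fails at exactly the same points as the sequent.

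**Lemma 4.** *Let $B$ be rich and $w\ge3$. Finitely many $B$-$\mathcal Q$-rules with at most two premises simulate the $\mathsf{Seq}_w$-derivations of instances with linear overhead.*

*Proof.* Consider a sequent whose sides begin with $a$ and $b$. Combine its left side into one concept $x$ with $\sqcap_b$, and its right side into one concept $y$ with $\sqcup_a$. The code of $a,x\Rightarrow b,y$ is equivalent to the sequent.

Suppose only the right side is empty. If some $f\in B$ has $f(1,\dots,1)=0$, we may put $f(a,\dots,a)$ there. Otherwise no such sequent is derivable: the reflexive point at which all names hold satisfies every concept, and so is a model of $\mathcal T$. Empty left sides are dual. The empty sequent can first arise only by a cut. In that case we weaken both premises by $C$ and $D$, cut, and stop.

The logical axioms and rules of $\mathsf{Seq}_w$ have finitely many patterns, and coding commutes with substitution. Take the coded versions of all patterns that have codes, together with the conversions between $x\sqsubseteq y$ and the code of $x\Rightarrow y$. ∎

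Call a sequent *short* if its width is at most $\max(4,1+\text{the largest arity in }B)$. A *local step* is a propositionally valid inference between sequents that involves boundedly many concepts and unfolds boundedly many operators. By completeness of resolution, it can be carried out with table sequents in bounded width and boundedly many lines. Only finitely many shapes of local steps occur below. We fix $w$, depending only on $B$, large enough for all of them.

A *Frege proof* is a proof in a fixed Frege system over $\neg,\land,\lor,0,1$ whose variables are $B$-$\mathcal Q$-concepts. Sequents are read as clauses, and table sequents are always allowed as hypotheses. Its size is the number of distinct subformulas. Thus formulas behave like circuits, as in extended Frege systems [9].

The next lemma is the argument of [1], based on Berkowitz's pseudocomplements [4], carried out with $\sqcap_b$ and $\sqcup_a$.

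**Lemma 5.** *Let $B$ be rich. Suppose that a short sequent $\Gamma\Rightarrow\Delta$ with nonempty sides has a Frege proof of size $m$ from short sequents. Then $\mathsf{Seq}_w$ derives it from them with $m^{O(1)}$ lines and $m^{O(1)}$ subconcepts beyond those of the variables of the proof.*

*Proof.* Choose $a\in\Gamma$ and $b\in\Delta$. Write $x\preceq y$ for $a,x\Rightarrow b,y$, and drop the subscripts of $\sqcap_b,\sqcup_a$. Within such sequents, $a,b,\sqcap,\sqcup$ behave as $1,0,\land,\lor$.

Let $c_1,\dots,c_n$ be the variables of the proof. The concepts "at least $k$ of $c_1,\dots,c_j$" are defined by
$$t_{j,0}=a,\qquad t_{0,k+1}=b,\qquad t_{j,k+1}=t_{j-1,k+1}\sqcup(t_{j-1,k}\sqcap c_j).$$
Define $t^i_{j,k}$ in the same way, with $b$ in place of the $i$th member of the list. Induction on $j$, with one local step for each choice of indices, derives
$$t_{j,k}\preceq b\ \ (k>j),\qquad t_{j,k}\preceq c_i\sqcup t^i_{j,k},\qquad c_i\sqcap t^i_{j,k}\preceq t_{j,k+1}\ \ (j\ge i).$$
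Put $t_k=t_{n,k}$ and $\tilde c_i^{\,k}=t^i_{n,k}$. Then $t_0=a$, and for $0\le k\le n$ we have
$$t_{n+1}\preceq b,\qquad t_k\preceq c_i\sqcup\tilde c_i^{\,k},\qquad c_i\sqcap\tilde c_i^{\,k}\preceq t_{k+1}.\tag{1}$$

Fix $k$, and assign two concepts $\varphi^+,\varphi^-$ to each subformula $\varphi$ of the proof:

- $c_i^+=c_i$ and $c_i^-=\tilde c_i^{\,k}$;
- $1^+=0^-=a$ and $1^-=0^+=b$;
- $(\neg\varphi)^\pm=\varphi^\mp$;
- $(\varphi\land\psi)^+=\varphi^+\sqcap\psi^+$ and $(\varphi\land\psi)^-=\varphi^-\sqcup\psi^-$, and dually for $\lor$.

Starting from (1), local steps give $t_k\preceq\varphi^+\sqcup\varphi^-$ and $\varphi^+\sqcap\varphi^-\preceq t_{k+1}$ for every $\varphi$. These say that $\varphi^-$ is the negation of $\varphi^+$ wherever $a,t_k$ are true and $b,t_{k+1}$ are false. Hence $t_k\preceq\varphi^+\sqcup t_{k+1}$ follows by a local step for each successive line $\varphi$ of the proof. For the last line this gives $\Gamma,t_k\Rightarrow\Delta,t_{k+1}$.

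Finally cut these sequents for $k=0,\dots,n$, and use $t_0=a$ and $t_{n+1}\preceq b$. ∎

We next move monotone reasoning across a role. An *$R$-pair* $(z,\ell)$ is either $(\forall R.c,\ c)$ or $(\neg\exists R.c,\ \neg c)$, with the quantifier in $\mathcal Q$. Its components are literals of the Frege language, and $z$ says that all $R$-successors satisfy $\ell$.

**Lemma 6.** *Let $B$ be rich, let $(z_i,\ell_i)_{i\le n}$ be $R$-pairs, and let $g(x_1,\dots,x_n)$ be a negation-free formula with $|g|$ subformulas. Suppose that $g(\bar\ell)\to\ell_j$ has a Frege proof of size $m$ from the short sequents of a $\mathsf{Seq}_w$-derivation from $\mathcal T$. Then the derivation can be extended, at a cost of $(m+n+|g|)^{O(1)}$ in size, so that $g(\bar z)\to z_j$ has a Frege proof of size $(n+|g|)^{O(1)}$ from its short sequents.*

The last bound does not depend on $m$. This will allow us to iterate the lemma.

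*Proof.* The map of Lemma 3 preserves richness and $\mathsf{Seq}_w$, and it acts on Frege proofs by negating the variables. So assume $(z_j,\ell_j)=(\neg\exists R.a,\neg a)$. We first obtain, for an arbitrary concept $b$, a proof of
$$\exists R.a\land g(\bar z)\to\exists R.b.\tag{2}$$

Let $c_i$ be the concept in $\ell_i$. Derive (1) for $a$, $b$ and the list $c_1,\dots,c_n$. Put $e_i^k=\tilde c_i^{\,k}$ if $\ell_i=c_i$, and $e_i^k=c_i$ if $\ell_i=\neg c_i$. Let $g^d$ be $g$ with $\land,\lor$ and $0,1$ interchanged. Let $u_k$ be the concept obtained from $g^d(e_1^k,\dots,e_n^k)$ by writing $\sqcap,\sqcup,a,b$ for $\land,\lor,1,0$.

Argue in the Frege system under the assumptions $a$, $\neg b$ and $t_k$. Since $\ell_j$ is false, the given proof yields $g^d(\neg\ell_1,\dots,\neg\ell_n)$. By (1), $\neg\ell_i$ implies $e_i^k$. Induction on $g^d$ then gives $u_k$. Thus Lemma 5 derives $t_k\preceq u_k$.

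Write $\Diamond x$ for $\exists R.(a\sqcap x)$. Each of the following sequents, *with $\exists R.b$ added on the right*, is obtained by a local step followed by rule $(\exists)$:
$$\exists R.a\Rightarrow\Diamond t_0,\qquad \Diamond t_{n+1}\Rightarrow{},\qquad \Diamond t_k\Rightarrow\Diamond u_k,$$
$$\Diamond(x\sqcup y)\Rightarrow\Diamond x,\Diamond y,\qquad \Diamond(x\sqcap y)\Rightarrow\Diamond x,\qquad \Diamond(x\sqcap y)\Rightarrow\Diamond y,\qquad \Diamond b\Rightarrow{},$$
$$\Diamond e_i^k\Rightarrow\exists R.c_i\ \ (\ell_i=\neg c_i),\qquad \Diamond e_i^k,\forall R.c_i\Rightarrow\Diamond t_{k+1}\ \ (\ell_i=c_i).$$
The second row is taken for all gates of $g^d$ in $u_k$. All these sequents are short.

They give the following Frege proof of (2), of size polynomial in $n+|g|$. Assume $\exists R.a$ and $\neg\exists R.b$. By the first row, some $k$ satisfies $\Diamond u_k$ and $\neg\Diamond t_{k+1}$. The second row gives $g^d(\Diamond e_1^k,\dots,\Diamond e_n^k)$. By the third row, $\Diamond e_i^k$ implies $\neg z_i$. Hence $\neg g(\bar z)$.

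It remains to refute $\exists R.a\land g(\bar z)$. If $f(1,\dots,1)=0$, then $f(x,\dots,x)$ is $\bot$ or $\neg x$. So one of three cases applies.

1. *$\bot\in[B]$.* Use (2) with $b=\bot$. Rule $(\exists)$ derives $\exists R.\bot\Rightarrow{}$.
2. *All $f\in B$ satisfy $f(1,\dots,1)=1$.* Let $\varepsilon_i=1$ if $\ell_i=c_i$, and $\varepsilon_i=0$ otherwise. If $\varepsilon_i=0$, then (2) with $b=c_i$ gives $\neg z_i$. So $g(\bar\varepsilon)$ follows. At the reflexive point where all concepts hold, all derived sequents hold, $\bar\ell$ has value $\bar\varepsilon$, and $\ell_j$ is false. Therefore $g(\bar\varepsilon)=0$, which the Frege system verifies by evaluation.
3. *$\neg\in[B]$.* Write $c'$ for a $B$-term that negates $c$. For $\ell_i=c_i$, rule $(\exists)$ derives $\exists R.c_i',\forall R.c_i\Rightarrow{}$. Hence (2), with $b=c_i$ or $b=c_i'$, gives $\neg z_i$ for every $i$, and $g(\bar0)$ follows. If $g(\bar0)=0$, we are done. Otherwise $g(\bar\ell)$ is provable by monotonicity, and hence so is $\neg a$. Lemma 5 derives $a\Rightarrow a'$, from which we get $a\Rightarrow{}$ and then $\exists R.a\Rightarrow{}$. ∎

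A $\mathsf{Hil}$-derivation may contain nested quantified concepts that have no equivalent in the fragment. We replace each of them by a monotone circuit that computes a Horn closure. Such closures were used in modal proof complexity by Jeřábek [13] and Hrubeš [12].

**Lemma 7.** *If $B$ is rich, then $(B,\mathcal Q)$ has a binary polynomial calculus for every $\mathcal Q$.*

*Proof.* Let $\theta_1,\dots,\theta_r$ be a $\mathsf{Hil}$-derivation of $J$ of size $s$. By Lemma 4 it suffices to find a $\mathsf{Seq}_w$-derivation of size $s^{O(1)}$. Let $\Pi$ be the set of subconcepts of the $\theta_j$ and of $J$, in the syntax of $\mathsf{Hil}$.

For each role $R$ in $\Pi$, list the $R$-pairs $(z_i,\ell_i)$ that come from quantified concepts in $\Sigma$. Let $\lambda_i\in\Pi$ be $c$ if $\ell_i=c$, and ${\sim}c$ if $\ell_i=\neg c$. Since $\sim$ and $\to$ are new symbols, the $\lambda_i$ are distinct and none is an implication. For $0\le t\le r$, consider the following Horn conditions on a family $(y_\psi)_{\psi\in\Pi}$ with parameters $\bar x$:
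$$x_i\to y_{\lambda_i},\qquad y_{\theta_j}\ \ (j\le t),\qquad y_\psi\land y_{\psi\to\chi}\to y_\chi\ \ ((\psi\to\chi)\in\Pi).\tag{3}$$
Their least solution is computed by $|\Pi|$ rounds of forward chaining. This defines negation-free formulas $g^t_{R,\psi}(\bar x)$ of size $s^{O(1)}$. Two facts have Frege proofs of polynomial size.

- *Closure:* the $g^t_{R,\psi}$ satisfy (3). By induction on $p$, if round $p$ still changes something, then at least $p$ variables are true after it. So round $|\Pi|+1$ changes nothing.
- *Minimality:* (3) implies $g^t_{R,\psi}(\bar x)\to y_\psi$, by induction on the rounds.

We extend a $\mathsf{Seq}_w$-derivation in stages, starting with $\mathcal T$, and maintain the following invariant for a fixed polynomial $q$.

> $(*_t)$ For all $R$ and $i$, the formula $g^t_{R,\lambda_i}(\bar z)\to z_i$ has a Frege proof of size at most $q(s)$ from the short sequents derived so far.

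For $(*_0)$, apply minimality with $y_{\lambda_i}=x_i=z_i$ and all other $y_\psi$ equal to $0$.

Assume $(*_t)$ with $t<r$. Translate each $\psi\in\Pi$ into a formula $\psi^t$. Names in $\Sigma$ are kept, other names become $0$, Boolean operators become fixed equivalent formulas, and
$$(\forall R.\psi)^t=g^t_{R,\psi}(\bar z).$$
Closure and $(*_t)$ prove $(\forall R.\lambda_i)^t\leftrightarrow z_i$. With table sequents we obtain $c^t\leftrightarrow c$ for all $c\in\Sigma$, and hence $\lambda_i^t\leftrightarrow\ell_i$.

Now prove $\theta_1^t,\dots,\theta_{t+1}^t$ in turn. Propositional axioms and modus ponens are preserved by the translation. The TBox axioms follow from $c^t\leftrightarrow c$. The distribution axioms follow from closure. So does every necessitation step, because its premise is some $\theta_j$ with $j\le t$.

Consequently $x_i=\ell_i$ and $y_\psi=\psi^t$ provably satisfy (3) for $t+1$. Minimality gives $g^{t+1}_{R,\lambda_i}(\bar\ell)\to\ell_i$, and Lemma 6 turns this into $(*_{t+1})$. The size of the resulting Frege proofs depends only on the number of pairs and the size of the formulas $g$. Hence one polynomial $q$ serves for all stages, and each stage costs $s^{O(1)}$.

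At stage $r-1$ we prove $\theta_r^{r-1}$, and thus $C\to D$. Lemma 5 derives $C\Rightarrow D$. ∎

## 4 Main Results

We begin with the tractable fragments, for which the familiar saturation procedures suffice (cf. [2]).

**Lemma 8.** *In each of the following cases, $(B,\mathcal Q)$ has a binary calculus that derives every $J$ in size $O(|J|^2)$.*

1. *$[B]\subseteq\mathsf E$ and $\mathcal Q\subseteq\{\exists\}$.*
2. *$[B]\subseteq\mathsf V$ and $\mathcal Q\subseteq\{\forall\}$.*
3. *$\mathsf N_2\subseteq[B]\subseteq\mathsf N$ and $\mathcal Q=\emptyset$.*

*Proof.* 1. By Lemma 2 assume $B\subseteq\{\sqcap,\top,\bot\}$, where $\sqcap$ is now ordinary conjunction. Take reflexivity, transitivity and, as far as their symbols are available,
$$x\sqcap y\sqsubseteq x,\quad x\sqcap y\sqsubseteq y,\quad x\sqsubseteq\top,\quad \bot\sqsubseteq x,$$
$$\frac{z\sqsubseteq x\quad z\sqsubseteq y}{z\sqsubseteq x\sqcap y},\qquad \frac{x\sqsubseteq y}{\exists R.x\sqsubseteq\exists R.y},\qquad \frac{x\sqsubseteq\bot}{\exists R.x\sqsubseteq\bot}.$$
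Saturate $\mathcal T$ using only inclusions between members of $\Sigma$, and write $c\le d$ for those obtained. Take as domain the $c\in\Sigma$ with $c\not\le\bot$. Let $c$ satisfy a name $A$ if $c\le A$, and let $d$ be an $R$-successor of $c$ if $c\le\exists R.d$. By induction on $e\in\Sigma$, the point $c$ satisfies $e$ iff $c\le e$. If $C\not\le D$, this would be a model of $\mathcal T$ in which $C\sqsubseteq D$ fails at $C$.

2\. Apply Lemma 3.

3\. Assume $B=\{\neg\}$ or $B=\{\neg,\top\}$. The TBox and the table sequents for $\Sigma$ have width at most two, and resolution preserves this. Unless $C=D$, it produces a subsequent of $C\Rightarrow D$ in $O(|J|^2)$ steps. With negation, every nonempty sequent of width at most two can be written as an inclusion. So finitely many binary rules suffice, including reflexivity and a rule that infers anything from ${}\Rightarrow c$ and $c\Rightarrow{}$. ∎

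The affine clones fail even without quantifiers. The proof uses a subadditive measure on lines, in the manner of [3].

**Lemma 9.** *Let $\mathsf L_2\subseteq[B]\subseteq\mathsf L$. For every $d\ge1$ there is a quantifier-free instance with at most $60d$ axioms that has a $(k,w)$-derivation only if $k2^w>d$.*

*Proof.* Let $m=20d$. Choose $3m$ pairs of affine functions $u_i,v_i\colon\mathbb F_2^m\to\mathbb F_2$ uniformly and independently. Some point satisfies all constraints $u_i\le v_i$ with probability at most $2^m(3/4)^{3m}<1/2$. Some $d$ pairs have linearly dependent linear parts with probability at most $\binom{60d}{d}2^{2d-m}\le2^{-10d}$. Fix a choice for which neither happens.

Take names $A,G,X_1,\dots,X_m$. Where $A$ is true and $G$ is false, every affine function of the $X_j$ is a sum of an odd number of names: use $A$ for the constant term and $G$ to correct the number of summands. Such sums belong to $\mathsf L_2$. Written in this way, the axioms $u_i\sqsubseteq v_i$ entail $A\sqsubseteq G$.

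Consider the one-point reflexive interpretations in which $A$ is true, the $X_j$ are arbitrary, and all other names are false. On them every concept is an affine function on $\mathbb F_2^m$. For a line $S$, let $\mu(S)$ be the least number of axioms that imply $S$ on these interpretations. Then $\mu$ is subadditive along inferences and at most $1$ on axioms. It exceeds $d$ on the last line, since any $d$ constraints can be satisfied together.

We claim that $\mu(S)=p\le d$ implies $p<2^w$. Take $p$ axioms that imply $S$. Choose affine coordinates $(\mathbb F_2^2)^p\times\mathbb F_2^{m-2p}$ in which the $i$th of them confines block $i$ to a three-element set $Z$. The line $S$ fails exactly on a set $\phi^{-1}(y)$, where $\phi$ is a linear map into $\mathbb F_2^w$. Let $\phi_i$ be its restriction to block $i$, and let $Y_0$ be the image of the last factor. Put $Y_i=Y_{i-1}+\phi_i(Z)$. Then $y\notin Y_p$.

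If $|Y_i|=|Y_{i-1}|$, the translates of $Y_{i-1}$ by the members of $\phi_i(Z)$ coincide. The differences of members of $Z$ span $\mathbb F_2^2$, so $Y_i=Y_{i-1}+\phi_i(\mathbb F_2^2)$. The $i$th axiom could then be dropped, contrary to minimality. Hence the sizes of the $Y_i$ increase strictly, which proves the claim.

The first line with $\mu>d$ now shows that $d<k2^w$. ∎

**Theorem 10** (No quantifiers). *Let $B$ be a finite set of Boolean operators.*

1. *If $\mathsf L_2\subseteq[B]\subseteq\mathsf L$, then $(B,\emptyset)$ is unbounded.*
2. *Otherwise $(B,\emptyset)$ has a binary polynomial calculus.*

*Proof.* 1. This is Lemma 9. 2. Lemmata 7 and 8 cover the other rows of Table 1. ∎

Quantifiers bring a hidden case distinction, namely whether a point is a *dead end*, that is, has no successor. With one role we write $\exists,\forall$ for $\exists R,\forall R$ and use exponents for iteration. In the corresponding interpretations, all other roles are interpreted like $R$. Names that are not mentioned are empty.

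**Lemma 11.** *Let $[B]\subseteq\mathsf N$. For all large $n$ there is an instance with $O(n)$ axioms, one role, both quantifiers and no Boolean operators that has a $(k,w)$-derivation only if $(k+1)w=\Omega(n)$.*

*Proof.* Take $F$ from Theorem 1, and identify its literals with the numbers $1,\dots,2n$. For each clause $e_1\lor e_2\lor e_3$, take three new names $Y_1,Y_2,Y_3$ and the axioms
$$A\sqsubseteq\exists^{e_1}\forall Y_1,\quad \exists^{e_1+1}Y_1\sqsubseteq\exists^{e_2}\forall Y_2,\quad \exists^{e_2+1}Y_2\sqsubseteq\exists^{e_3}\forall Y_3,\quad \exists^{e_3+1}Y_3\sqsubseteq G.$$
For complementary literals $e,e'$ add $\exists^e\forall Z\sqsubseteq\forall^{e'}\exists U$.

Suppose that $A\sqsubseteq G$ fails at a point of a model. Call $e$ true if a path of length $e$ leads from this point to a dead end. If $e$ is not true, then $\exists^e\forall Y$ implies $\exists^{e+1}Y$ there. So every clause has a true literal. The last group of axioms prevents complementary literals from both being true. As $F$ is unsatisfiable, the TBox entails $A\sqsubseteq G$.

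For an assignment $\alpha$ define $\mathcal I_\alpha$ as follows. Start with an infinite path $u_0\to u_1\to\cdots$. For each literal $e$ true under $\alpha$, add a path $u_0\to v^e_1\to\dots\to v^e_e$ and edges $v^e_t\to u_{t+1}$ for $t<e$. The points with subscript $t$ form *level* $t$. Let $U$ hold everywhere, $Z$ nowhere, $A$ on level $0$, and $G$ on all other levels. The name $Y_i$ of a clause holds on level $e_i+1$ if $e_1,\dots,e_i$ are all false under $\alpha$, and it holds nowhere else.

The points other than $u_0$ form a model of the TBox. Indeed, the left sides of the clause axioms are false there, and each such point reaches at most one dead end, at a unique distance. Hence a line of a derivation can fail in $\mathcal I_\alpha$ only at $u_0$. It follows that every inference preserves truth at $u_0$.

Every concept is equivalent to a string of $m\ge0$ quantifiers followed by a name, a negated name or a constant. Let $y$ be the value of this last part on level $m$, and let $p_e$ say that $\mathcal I_\alpha$ has a dead end on level $e$. The value of the concept at $u_0$ is

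- $y$, if all its quantifiers are equal;
- $y\land\neg p_e$, if the string begins with $\forall^e\exists$ for some $e\ge1$;
- $y\lor p_e$, if the string begins with $\exists^e\forall$ for some $e\ge1$.

In the second case, the part after $\forall^e$ has value $y$ at $u_e$. If $y=1$, it holds at every point of level $e$ except a dead end, because those points have the successor $u_{e+1}$. The third case is dual.

So the truth of a line at $u_0$ depends on at most $4w$ variables of $\alpha$. The fourth axiom of a clause holds at $u_0$ iff $\alpha$ satisfies that clause. All other axioms always hold there, and the last line never does. Replace each line by a CNF in the variables on which it depends. Each inference becomes a valid implication on at most $4w(k+1)$ variables, which resolution can carry out within those variables. This refutes $F$ in width $4w(k+1)$, and Theorem 1 applies. ∎

The logic $\mathcal{FL}_0$ has a calculus, but it cannot merge cases.

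**Lemma 12.** *Let $\mathsf E_2\subseteq[B]\subseteq\mathsf E$.*

1. *The fragment $(B,\{\forall\})$ has a binary calculus that derives every $J$ in size $2^{O(|J|)}$.*
2. *It has two-role instances $J_n$ with $|J_n|=O(n)$ and $h(J_n)=n^{O(1)}$ that need size $\Omega(2^n)$ in each of its calculi.*

*Proof.* 1. Assume $\sqcap\in B\subseteq\{\sqcap,\top,\bot\}$. To the quantifier-free rules of Lemma 8(1), add
$$\forall R.x\sqcap\forall R.y\sqsubseteq\forall R.(x\sqcap y),\qquad x\sqsubseteq\forall R.\top\ \ (\text{if }\top\in B),\qquad \frac{x\sqsubseteq y}{\forall R.x\sqsubseteq\forall R.y}\ (\mathrm{mon}).$$
For $X\subseteq\Sigma$, define sets $X\subseteq\mathrm{cl}(X)\subseteq\Sigma$ simultaneously, as the least ones with the following properties.

- The set $\mathrm{cl}(X)$ is closed under $\mathcal T$, and it contains a conjunction from $\Sigma$ iff it contains both conjuncts.
- It contains $\top$ if $\top\in\Sigma$, and it equals $\Sigma$ if it contains $\bot$.
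- It contains $\forall R.c\in\Sigma$ whenever $c\in\mathrm{cl}(Y)$ and $\forall R.Y\subseteq\mathrm{cl}(X)$ for some $Y$.

Each addition of some $c$ to $\mathrm{cl}(X)$ is matched by polynomially many lines ending in $\bigsqcap X\sqsubseteq c$. The empty conjunction is $\top$; if $\top\notin B$, then $\mathrm{cl}(\emptyset)=\emptyset$ and it is not needed.

Take as domain the $X$ with $\bot\notin\mathrm{cl}(X)$, and let $X$ satisfy the names in $\mathrm{cl}(X)$. Its only $R$-successor is $\{d\mid\forall R.d\in\mathrm{cl}(X)\}$, provided that this set is in the domain. By induction, $X$ satisfies $c\in\Sigma$ iff $c\in\mathrm{cl}(X)$. Hence $D\in\mathrm{cl}(\{C\})$, since otherwise we would have a countermodel.

2\. Let $J_n$ have the goal $L_0\sqsubseteq G$ and the following axioms, for $\delta,\varepsilon\in\{0,1\}$, $1\le j\le2n$ and $1\le i\le n$:
$$L_{j-1}\sqsubseteq\forall R_\varepsilon.(L_j\sqcap X_j^\varepsilon),\qquad X_j^\delta\sqsubseteq\forall R_\varepsilon.X_j^\delta,\qquad \forall R_0.G\sqcap\forall R_1.G\sqsubseteq G,$$
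$$X_i^\varepsilon\sqcap X_{n+i}^{1-\varepsilon}\sqsubseteq G,\qquad X_i^\varepsilon\sqcap X_{n+i}^\varepsilon\sqsubseteq K_i,\qquad K_1\sqcap\dots\sqcap K_n\sqsubseteq G.$$
Put $H_j=L_j\sqcap\bigsqcap_{i\le j}(X_i^0\sqcup X_i^1)$, with ordinary disjunction. In polynomial size, $\mathsf{Hil}$ derives $H_{2n}\to G$ and all $H_{j-1}\to\forall R_\varepsilon.H_j$. It then derives $H_j\to G$ for $j=2n-1,\dots,0$. Thus $h(J_n)=n^{O(1)}$.

By Lemma 2 it suffices to prove the lower bound for the calculus of part 1 over $\{\sqcap,\top,\bot\}$. The argument uses only the meaning of the concepts in $J_n$, so it is unaffected by changes of base.

For $x\in\{0,1\}^n$, let $\mathcal I_x$ have domain $\{0,1\}^*$. The role $R_\varepsilon$ appends $\varepsilon$, and all further roles act like $R_0$. Let $L_j$ hold at the words of length $j$, and $X_j^\varepsilon$ at those whose $j$th letter is $\varepsilon$. Let $K_i$ hold where letters $i$ and $n+i$ exist and agree. Let $G$ hold at the words that are neither prefixes nor extensions of $xx$. Only the last axiom fails in $\mathcal I_x$, and only at words that begin with $xx$.

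The goal fails at the empty word. If the conclusion of (mon) fails at a word, then its premise fails at a child of that word. For every other rule, some premise fails at the same word. Tracing the failure back to an axiom, we pass through all prefixes of $xx$. So some line $S_x$ fails at the word $x$ in $\mathcal I_x$.

Suppose $S_x=S_{x'}$ with $x\ne x'$. On the same tree, let a name hold at $u$ iff it holds at $xu$ in $\mathcal I_x$ and at $x'u$ in $\mathcal I_{x'}$. As the roles are total functions, this equivalence extends to all concepts. So the new interpretation satisfies all axioms but possibly the last. It satisfies the last one too, because no word begins with both $x$ and $x'$. Yet $S_x$ fails at its root, contradicting soundness. The derivation therefore has at least $2^n$ lines. ∎

**Theorem 13** (Universal fragments). *Let $B$ be a finite set of Boolean operators.*

1. *If $\mathsf N_2\subseteq[B]\subseteq\mathsf N$ or $\mathsf L_2\subseteq[B]\subseteq\mathsf L$, then $(B,\{\forall\})$ is unbounded.*
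2. *If $\mathsf E_2\subseteq[B]\subseteq\mathsf E$, then $(B,\{\forall\})$ has a binary calculus. Each of its calculi derives every $J$ in size $2^{O(|J|)}$, and needs size $2^{\Omega(|J|)}$ on a family of two-role instances with $h(J)=|J|^{O(1)}$.*
3. *Otherwise $(B,\{\forall\})$ has a binary polynomial calculus.*

*Proof.*

1. Apply Lemma 11, writing $\exists$ as $\neg\forall\neg$, or Lemma 9.
2. Combine Lemmata 12 and 2.
3. Here $B$ is rich or $[B]\subseteq\mathsf V$, so Lemma 7 or Lemma 8 applies. ∎

**Theorem 14** (Existential fragments). *Let $B$ be a finite set of Boolean operators.*

1. *If $\mathsf N_2\subseteq[B]\subseteq\mathsf N$ or $\mathsf L_2\subseteq[B]\subseteq\mathsf L$, then $(B,\{\exists\})$ is unbounded.*
2. *If $\mathsf V_2\subseteq[B]\subseteq\mathsf V$, then $(B,\{\exists\})$ has a binary calculus, and the bounds of Theorem 13(2) hold for it.*
3. *Otherwise $(B,\{\exists\})$ has a binary polynomial calculus.*

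*Proof.* Apply Lemma 3 to Theorem 13. ∎

It remains to treat conjunction together with both quantifiers. Here the obstacle is a long disjunction that has to be passed through $\forall$.

**Lemma 15.** *Let $\mathsf E_2\subseteq[B]\subseteq\mathsf E$. For every $m\ge1$ there is a one-role instance of $(B,\{\exists,\forall\})$ with $2^m+2$ axioms that has a $(k,w)$-derivation only if $k2^w\ge2^{m-1}$.*

*Proof.* For $\alpha\subseteq\{1,\dots,m\}$ put
$$P_\alpha=\bigsqcap_{e\in\alpha}\exists^e\forall Z\ \sqcap\bigsqcap_{e\in\{1,\dots,m\}\setminus\alpha}\forall^e\exists U.$$
Call $\alpha$ odd or even according to its cardinality. The goal is $U\sqsubseteq G$, and the axioms are
$$U\sqsubseteq\forall U,\qquad P_\alpha\sqsubseteq H\ \ (\alpha\text{ odd}),\qquad \exists P_\alpha\sqsubseteq G\ \ (\alpha\text{ even}),\qquad \forall H\sqsubseteq G.$$
In a model, everything reachable from a $U$-point satisfies $U$. So each successor of such a point satisfies $P_\alpha$, where $\alpha$ collects the lengths in $\{1,\dots,m\}$ of its paths to dead ends. Either one of these sets is even, or all successors satisfy $H$. In both cases $G$ holds.

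We build one interpretation from the following points.

- The point $\omega$ is its own only successor.
- The point $v_0$ is a dead end, and $v_j$ has the successors $v_{j-1}$ and $\omega$ for $1\le j<m$.
- For each $\alpha$, the points $s_\alpha^0$ and $s_\alpha^1$ have the successors $\omega$ and $v_{e-1}$ for $e\in\alpha$.
- For each odd $\beta$, the root $r_\beta$ has as successors $s_\beta^0$ and all $s_\alpha^1$ with $\alpha$ odd.

Let $U$ hold everywhere and $Z$ nowhere. Let $H$ hold except at the points $s_\alpha^0$, and $G$ except at the roots. Axioms fail only at the points $s_\beta^0$ with $\beta$ odd. Hence a line of a derivation can fail only at these points and at the roots. We need two observations.

*(a) All roots satisfy the same concepts.* Concepts are monotone in the names, so whatever holds at $s_\beta^0$ holds at $s_\beta^1$. Thus the value of $\exists c$ at $r_\beta$ does not depend on $\beta$. If $H$ is a top-level conjunct of $c$, then $\forall c$ is false at every root. Otherwise $c$ has the same value at $s_\beta^0$ and $s_\beta^1$, and again $\forall c$ does not depend on $\beta$.

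*(b) A line fails at no more than $2^w$ of the points $s_\alpha^0$.* We first show by induction that a concept true at $v_i$ and $v_j$, with $i\ne j$, is true at $\omega$. Names, constants and conjunctions are clear. For $\forall c$, one of the two points has the successor $\omega$. For $\exists c$, either $c$ holds at $\omega$, or it holds at both $v_{i-1}$ and $v_{j-1}$.

It follows that $\{\alpha\mid s_\alpha^0\text{ satisfies }c\}$ is always a subcube of $\{0,1\}^m$, possibly empty. Indeed, an existential restriction defines everything, nothing, or a single condition $e\in\alpha$. A universal restriction defines nothing or a conjunction of conditions $e\notin\alpha$.

So a line fails at $s_\alpha^0$ exactly for $\alpha\in K\setminus(K_1\cup\dots\cup K_q)$, where $K$ and the $K_i$ are subcubes and $q\le w$. This set has only odd members. If $\beta$ is one of them, then each neighbour of $\beta$ in $K$ is even and lies in some $K_i$. No $K_i$ contains two of these neighbours, since it would then contain $\beta$. Hence $K$ has dimension at most $w$, which proves (b).

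The axioms hold at the roots and the goal fails there. Take the first line that fails at a root. By (a), it fails at every root, while its premises hold at every root. For each odd $\beta$, apply the inference to the part of the interpretation reachable from $r_\beta$. Some premise must fail in that part, and it can do so only at $s_\beta^0$. There are $2^{m-1}$ odd sets, so (b) gives $k2^w\ge2^{m-1}$. ∎

**Theorem 16** (Both quantifiers). *Let $B$ be a finite set of Boolean operators.*

1. *If $[B]$ contains $\mathsf S_{00}$, $\mathsf S_{10}$ or $\mathsf D_2$, then $(B,\{\exists,\forall\})$ has a binary polynomial calculus.*
2. *Otherwise $(B,\{\exists,\forall\})$ is unbounded.*

*Proof.*

1. This is Lemma 7.
2. Lemma 9 covers the affine row of Table 1, and Lemma 11 covers all subclones of $\mathsf N$. Lemma 15 and its dual cover the conjunctive and disjunctive rows. ∎

## 5 Conclusion and Discussion

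Theorems 10, 13, 14 and 16 establish all entries of Table 1. They leave a wide gap in the number of premises. Either two premises always suffice, or there are instances on which some step between inclusions needs a number of premises linear in the number of axioms (take $w=2$ in Lemmata 9, 11 and 15).

The complexity of the decision problem does not determine the outcome. With $\forall$ alone, subsumption is EXPTIME-complete for each of $\{\land,\lor\}$, $\{\land\}$ and $\{\neg\}$ [16], and these fragments fall into our three different cases. With both quantifiers, a calculus exists for exactly those clones whose propositional implication problem is shown to be coNP-complete in [5].

Our simulation relies on sharing subconcepts, and we do not know whether it stays polynomial when concepts are written out as trees. It would also be interesting to classify calculi whose lines are equivalences $C\equiv D$, and calculi that may introduce new names by conservative axioms that are not entailed.

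## References

1. A. Atserias, N. Galesi, and P. Pudlák. Monotone simulations of non-monotone proofs. *J. Comput. Syst. Sci.*, 65(4):626–638, 2002.
2. F. Baader, S. Brandt, and C. Lutz. Pushing the $\mathcal{EL}$ envelope. In *Proc. IJCAI*, pages 364–369, 2005.
3. E. Ben-Sasson and A. Wigderson. Short proofs are narrow—resolution made simple. *J. ACM*, 48(2):149–169, 2001.
4. S. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.
5. O. Beyersdorff, A. Meier, M. Thomas, and H. Vollmer. The complexity of propositional implication. *Inf. Process. Lett.*, 109(18):1071–1077, 2009.
6. N. Bezhanishvili, B. ten Cate, A. Ganguly, and A. Meier. Modal fragments. arXiv:2603.05055, 2026.
7. P. Blackburn, M. de Rijke, and Y. Venema. *Modal Logic*. Cambridge University Press, 2001.
8. M. A. Casanova, R. Fagin, and C. H. Papadimitriou. Inclusion dependencies and their interaction with functional dependencies. *J. Comput. Syst. Sci.*, 28(1):29–59, 1984.
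9. S. A. Cook and R. A. Reckhow. The relative efficiency of propositional proof systems. *J. Symb. Log.*, 44(1):36–50, 1979.
10. J. M. Dunn. Positive modal logic. *Studia Logica*, 55(2):301–317, 1995.
11. M. Hofmann. Proof-theoretic approach to description-logic. In *Proc. LICS*, pages 229–237, 2005.
12. P. Hrubeš. Lower bounds for modal logics. *J. Symb. Log.*, 72(3):941–958, 2007.
13. E. Jeřábek. Frege systems for extensible modal logics. *Ann. Pure Appl. Logic*, 142:366–379, 2006.
14. E. Jeřábek. Proof complexity of intuitionistic implicational formulas. arXiv:1512.05667, 2015.
15. A. Kruckman and L. S. Moss. Exploring the landscape of relational syllogistic logics. arXiv:1809.00656, 2018.
16. A. Meier. Generalized complexity of $\mathcal{ALC}$ subsumption. arXiv:1205.0722, 2012.
17. E. Post. *The Two-Valued Iterative Systems of Mathematical Logic*. Annals of Mathematics Studies 5, 1941.
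18. I. Pratt-Hartmann and L. S. Moss. Logics for the relational syllogistic. arXiv:0808.0521, 2008.
19. W. Rautenberg. 2-element matrices. *Studia Logica*, 40:315–353, 1981.
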